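# Optimal First-Order Minimax Bilevel Optimization with Any Number of Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Si, Lyu and Ji (NeurIPS 2024) solve multi-block minimax bilevel problems to accuracy $\mathbb E\|\nabla\Phi\|^2\le\epsilon$ with $O(\epsilon^{-7/2})$ stochastic gradients, assuming strong concavity and storing variables for all $n$ blocks. We give a first-order method that stores no per-block variables and uses $O(\epsilon^{-3}+\Lambda\kappa\epsilon^{-2}+\Lambda\kappa^2\epsilon^{-1})$ stochastic gradients in expectation. Here $1/\kappa$ is the modulus of strong concavity and the constant does not depend on $n$. The factor $\Lambda$ equals $1$ for $n\le\epsilon^{-1/2}$ and is $O(\log(3\kappa/\epsilon))$ for every $n$. The bound is optimal jointly in $\epsilon$, $\kappa$ and $n$ up to $\Lambda$. In particular, for fixed $\kappa$ the complexity is $\Theta(\epsilon^{-3})$, uniformly in $n$. Strong concavity can also be dropped: for concave maximization over a bounded set, $O(\Lambda\epsilon^{-3})$ gradients give an $\epsilon$-stationary point of the Moreau envelope.

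## 1 Introduction

We consider the multi-block minimax bilevel problem

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=\max_{y\in Y}F(x,y),\qquad F:=\frac1n\sum_{i=1}^nF_i,\qquad F_i(x,y):=f_i\big(x,y,z_i^*(x)\big),
$$
$$
\text{s.t. } z_i^*(x)=\arg\min_{z\in\mathbb R^{d_z}}g_i(x,z), \tag{1}
$$

where $Y\subseteq\mathbb R^{d_y}$ is nonempty, closed and convex. The functions $f_i,g_i$ are accessed only through unbiased gradient estimates of bounded variance. Throughout, $\epsilon\in(0,1]$ bounds the expected *squared* gradient norm, and all quoted rates use this convention.

Yang et al. [1] introduced first-order methods for (1). With $P$ blocks per iteration, their algorithm FOSL needs $O(P\epsilon^{-7/2})$ samples [1, Theorem 4.10 and Corollary 4.11]. Their algorithm MemCS needs $\widetilde O(P^{2/5}\epsilon^{-3})$ under block sampling, but uses exact block gradients and bounded lower-level solutions. For one block and no maximization, the optimal rate is now known to be $\Theta(\epsilon^{-3})$ [4–7].

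Problem (1) has two further sources of cost: there are $n$ lower-level solutions to estimate, and errors in $y$ are amplified when the concavity is weak. We show that neither has to multiply the single-block cost.

- **Strongly concave problems.** Our cold-start extragradient method, CoSEG, attains the bound in the abstract with memory $O(d_x+d_y+d_z)$. Its cost is $O(\epsilon^{-3})$ for every $n$, even when $\kappa$ is as large as $1/(\epsilon\log(3/\epsilon))$.
- **Concave problems.** For bounded $Y$, CoSEG needs $O(\Lambda\epsilon^{-3})$ samples without strong concavity. This case is not covered by [1].
- **Optimality.** Every algorithm needs $\Omega(\epsilon^{-3}+\kappa^2\epsilon^{-1})$ samples in the first case and $\Omega(\epsilon^{-3})$ in the second. The $\epsilon^{-3}$ lower bound is quoted from [7]. The other term is proved here.

## 2 Related Work

**(Minimax) bilevel optimization.** The penalty estimator we use is due to Kwon et al. [2], who obtained $\widetilde O(\epsilon^{-7/2})$ for one block. The exponent was reduced to $3$ in [3, 4], and Pan and Yang [5] obtain it without logarithms. Matching lower bounds appear in [5–7]. These results have no maximizing player. The minimax bilevel methods of [8–10] use second-order information. Shen et al. [11] treat a different model, with a minimax problem at the lower level. To our knowledge, [1] gave the best previous bound for (1) under our oracle.

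**Stochastic minimax optimization.** Without a lower level, the leading cost of Moreau stationarity is $O(\kappa\epsilon^{-2})$ [12, 13]. Lower bounds and sharp single-level complexities are studied in [14–16]. We claim no priority for statements that involve no lower level, including our two-point lower bound. Our outer method combines stochastic extragradient [17], a moving proximal center [18, 19, 13], and recursive regularization [20]. It must handle estimators for $x$ and $y$ that are both biased and have very different costs.

**Bias reduction and cold starts.** Multilevel Monte Carlo [21] has been applied to minimizers [22], to contextual bilevel problems with second-order oracles [23], and to single-block first-order problems [4]. We also recall a first-order variant of [23] with rate $\widetilde O(\epsilon^{-3})$ and no maximization. We have no verified reference for it and do not use it. Cold starts are analyzed in [24, 1]. It is known that the bias of SGD has the order of its step size [25]. We prove a version that needs only bounded variance, and use it both to shorten the penalty solves and to square the sample size between levels.

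## 3 Algorithms

The constants $L_1,\mu_g,L$ and $\mu=1/\kappa$ are defined in Section 4.1. The starting point is $(x_0,y_0,z_0)$. All subroutines use fresh, independent samples.

### 3.1 Reformulation as Regularized Minimax Problems

Write $w=(x,y)\in W:=\mathbb R^{d_x}\times Y$. For a center $u$ and a weight $\rho\ge L$, define

$$
H_{\rho,u}(x,y)=F(x,y)+\rho\|x-u\|^2,\qquad \|w\|_\rho^2=\rho\|x\|^2+\mu\|y\|^2 .
$$

This function is $\rho$-strongly convex in $x$ and $\mu$-strongly concave in $y$. It has a unique saddle point $\hat w_{\rho,u}=(\hat x,\hat y)$. The point $\hat x$ minimizes $\Phi+\rho\|\cdot-u\|^2$, and $\hat y$ maximizes $F(\hat x,\cdot)$. CoSEG follows this saddle point while $u$ and $\rho$ change.

A step with tolerance $\delta\in(0,\epsilon]$ uses the parameters

$$
\eta=\frac{c_0}{\kappa+1/\delta},\qquad \lambda=\lambda_0\lceil\delta^{-1/2}\rceil,\qquad \nu=\sqrt{\kappa\rho/\delta},\qquad m=\lceil\eta\nu^2\rceil. \tag{2}
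$$

Here $\lambda_0=\lceil2L_1/\mu_g\rceil$, and $c_0\in(0,\frac12]$ is a constant fixed in Appendix B.2.

### 3.2 Cold-Start Gradient Estimators

Set

$$
k_0=\lceil48L_1^2/\mu_g^2\rceil,\qquad \gamma_k=\frac6{\mu_gk},\qquad B(x)=\lceil k_0\log(1+\|x-x_0\|)\rceil .
$$

We speak of the *bounded case* if $\|z_0-z_i^*(x)\|\le R$ for all $i$ and $x$. In that case we take $B(x)=0$ instead.

**Algorithm 1: Probe$(i,\alpha,N)$ at $(x,y)$**

1. From $z_0$, take $B(x)$ SGD steps on $g_i(x,\cdot)+\alpha f_i(x,y,\cdot)$ with step size $\gamma_{k_0}$.
2. Take $N$ more steps, with step sizes $\gamma_{k_0},\dots,\gamma_{k_0+N-1}$.
3. Make $N$ oracle calls at the last iterate. Return the average $P_i(\alpha,N)$ of the estimates of $\nabla_x(g_i+\alpha f_i)$. If $\alpha=0$, also return the average $Q_i(N)$ of the estimates of $\nabla_yf_i$.

A probe costs $B(x)+2N$ calls. Below, each occurrence of $P_i$ or $Q_i$ is a separate probe.

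**Estimator for $x$.** Draw $i$ uniformly and set

$$
G_x=\lambda\big(P_i(1/\lambda,\lambda^2)-P_i(0,\lambda^2)\big). \tag{3}
$$

**Estimator for $y$.** Define the correction

$$
U_i(N)=Q_i(N^2)-\frac1N\sum_{s=1}^NQ_i^{(s)}(N).
$$

If $n>\epsilon^{-1/2}$, let $N_0=B(x)+2$ and $N_j=N_{j-1}^2$. Let $J\ge1$ be the least index with $N_J\ge\nu$. Then $G_y$ is the average of $m$ independent copies of

$$
Q_i(N_0)+\sum_{j=1}^J\frac{\chi_j}{\pi_j}U_i(N_{j-1}),\qquad \pi_j=\min\{1,J/N_j\}. \tag{4}
$$

Each copy draws a uniform $i$ and independent $\chi_j\sim\mathrm{Bernoulli}(\pi_j)$. It computes only the terms with $\chi_j=1$.

If $n\le\epsilon^{-1/2}$, let $S=\lceil\sqrt{m+\nu+1/\delta}\,\rceil$, so that $S\ge n$. Draw $i'$ uniformly and set

$$
G_y=\frac1{n\lceil S/n\rceil}\sum_{i=1}^n\sum_{s=1}^{\lceil S/n\rceil}Q_i^{(s)}(S)+U_{i'}(S). \tag{5}
$$

### 3.3 CoSEG: Cold-Start Extragradient Method

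The map $w^+=\mathrm{Step}(w;u,\rho,\delta)$ computes

$$
\begin{aligned}
x'&=x-\tfrac\eta\rho\big(G_x+2\rho(x-u)\big),& y'&=\Pi_Y(y+\eta\kappa G_y),\\
x^+&=x-\tfrac\eta\rho\big(G_x'+2\rho(x'-u)\big),& y^+&=\Pi_Y(y+\eta\kappa G_y').
\end{aligned}
$$

Here $G$ is built at $w$, $G'$ is built at $w'=(x',y')$, and $\Pi_Y$ is the Euclidean projection.

**Algorithm 2: CoSEG**

*Phase I.* Take $\eta$ from (2) with $\delta=\epsilon$. Set $\beta=\eta/144$, $T=\lceil1/(\beta\epsilon)\rceil$, $w_0=(x_0,y_0)$ and $u_0=x_0$. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. For $t=0,\dots,\tau-1$, set

$$
w_{t+1}=\mathrm{Step}(w_t;u_t,L,\epsilon),\qquad u_{t+1}=(1-\beta)u_t+\beta x_t .
$$

*Phase II.* Set $K=\lceil\log_2\kappa\rceil$ and $(w^{(0)},u^{(0)})=(w_\tau,u_\tau)$. For $j=0,\dots,K$:

1. Set $\rho_j=2^jL$ and $\delta_j=2^{-(K-j)/4}\epsilon$, and take $\eta_j$ from (2).
2. From $w^{(j)}$, apply $\mathrm{Step}(\cdot\,;u^{(j)},\rho_j,\delta_j)$ a total of $\lceil16(K-j+1)/\eta_j\rceil$ times. Call the result $w^{(j+1)}$.
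3. Set $u^{(j+1)}=(u^{(j)}+x^{(j+1)})/2$.

Return $\bar x=x^{(K+1)}$.

Probes can be run one at a time and accumulated in running sums, so the memory is $O(d_x+d_y+d_z)$.

## 4 Main Results

### 4.1 Assumptions

A function is $L$-smooth if its gradient is $L$-Lipschitz.

**Assumption 4.1.** Each $g_i(x,\cdot)$ is $\mu_g$-strongly convex. Each $f_i(x,\cdot,z)$ is concave and $L_1$-smooth on $\mathbb R^{d_y}$. One of the following holds.

- **(SC)** $F(x,\cdot)$ is $\mu$-strongly concave on $Y$ for every $x$, where $\mu=1/\kappa\in(0,1]$.
- **(C)** $Y$ has diameter at most $D$.

**Assumption 4.2.** On $\mathbb R^{d_x}\times Y\times\mathbb R^{d_z}$, the functions $f_i,g_i$ are $L_1$-smooth and $\|\nabla_zf_i\|\le L_0$. The blocks $\nabla^2_{xz}g_i$ and $\nabla^2_{zz}g_i$ exist and are $L_2$-Lipschitz. The block $\nabla^2_{yz}f_i$ exists and is $L_2$-Lipschitz in $z$.

**Assumption 4.3.** An oracle call at $(i,x,y,z)$ uses a fresh sample and returns unbiased estimates of $\nabla f_i$ and $\nabla g_i$, each with variance at most $\sigma^2$.

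Block heterogeneity is measured by $\mathcal H_x(w)=\frac1n\sum_i\|\nabla_xF_i(w)-\nabla_xF(w)\|^2$ and by the analogous $\mathcal H_y(w)$.

**Assumption 4.4.** For every $x$, some maximizer $y^*(x)$ of $F(x,\cdot)$ satisfies $(\mathcal H_x+\mathcal H_y)(x,y^*(x))\le\sigma^2$. The starting point satisfies $y_0\in Y$ and

$$
\Phi(x_0)-\inf\Phi\le\Delta,\qquad \frac1n\sum_i\|z_0-z_i^*(x_0)\|^2\le R^2 .
$$

Under (SC), also $\mu\|y_0-y^*(x_0)\|^2\le R^2$.

These conditions follow from those used to prove [1, Theorem 4.10]. That proof uses $\|\nabla_zf_i\|\le L_{f,0}$ in its Lemma D.4. Together with the Lipschitz continuity of $f_i$ in $x$, this bounds $\nabla_xF_i$ and hence $\mathcal H_x$. Its Assumption 4.6, applied with block-dependent $z_i$ as in its Lemma E.2, bounds $\mathcal H_y$ at $y^*(x)$. We do not need $g_i$ to be Lipschitz in $x$, nor each $f_i$ to be strongly concave.

**Constants.** The symbols $C$ and $O(\cdot)$ hide constants that depend only on $L_0,L_1,L_2,\mu_g,\sigma,\Delta,R$, and on $D$ in case (C). They never depend on $n$, $\kappa$, $\epsilon$ or the dimensions.

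By Lemma A.1 we can fix such a constant $L\ge L_1+1$ for which every $F_i$ is $(L-1)$-smooth on $W$. The spare unit is used only for regularization in case (C). The Moreau envelope of $\Phi$ is

$$
\phi(u)=\min_x\{\Phi(x)+L\|x-u\|^2\},\qquad \nabla\phi(u)=2L(u-\hat x),
$$

where $\hat x$ is the minimizer.

**Definition 4.5.** A random point $\bar x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Phi(\bar x)\|^2\le\epsilon$. In case (C), where $\Phi$ may be nonsmooth, we require $\mathbb E\|\nabla\phi(\bar x)\|^2\le\epsilon$ instead.

### 4.2 Convergence Analysis

Put $r_i=1+\|z_0-z_i^*(x_0)\|$. For fixed $(i,x,y)$, let $\bar z_\alpha$ minimize $g_i(x,\cdot)+\alpha f_i(x,y,\cdot)$. We first show that the bias of a probe is much smaller than its typical error.

**Proposition 4.6.** Let $0\le\alpha\le1/\lambda_0$ and $\alpha^2N\le1$. Let $X$ be an output of Probe$(i,\alpha,N)$, and let $\psi(z)$ be the partial gradient that $X$ estimates. Then

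$$
\|\mathbb EX-\psi(\bar z_\alpha)\|\le\frac{Cr_i}N,\qquad \mathbb E\|X-\psi(\bar z_\alpha)\|^2\le\frac{Cr_i^2}N .
$$

Hence $\lambda^2$ inner steps suffice in (3). Bounding the bias by the root-mean-square error would call for $\lambda^4$ steps.

**Proposition 4.7.** At every $w\in W$,

$$
\begin{aligned}
\|\mathbb EG_x-\nabla_xF\|&\le C/\lambda,&\mathbb E\|G_x-\nabla_xF\|^2&\le C(1+\mathcal H_x),\\
\|\mathbb EG_y-\nabla_yF\|&\le C/\nu,&\mathbb E\|G_y-\nabla_yF\|^2&\le C(1+\mathcal H_y)/m+C/\nu^2 .
\end{aligned}
$$

These bounds make each step a contraction up to the prescribed tolerance.

**Proposition 4.8.** Under (SC), there are constants $c_0,C_1$ such that, with $\hat w=\hat w_{\rho,u}$,

$$
\mathbb E\|w^+-\hat w\|_\rho^2+\tfrac12\mathbb E\|w'-w\|_\rho^2\le\Big(1-\frac\eta4\Big)\|w-\hat w\|_\rho^2+\frac{C_1\eta\delta}\rho .
$$

To state the main result, define

$$
\Lambda=\begin{cases}1&\text{if }n\le\epsilon^{-1/2},\\ (\log\log(16\kappa/\epsilon))^2&\text{if }n>\epsilon^{-1/2}\text{, in the bounded case},\\ \log(3\kappa/\epsilon)&\text{otherwise.}\end{cases}
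$$

**Theorem 4.9 (Convergence of CoSEG).** Suppose Assumptions 4.1–4.4 hold with (SC). For all $n\ge1$, $\kappa\ge1$ and $\epsilon\in(0,1]$, Algorithm 2 returns $\bar x$ with $\mathbb E\|\nabla\Phi(\bar x)\|^2\le C\epsilon$. Its expected number of oracle calls is at most

$$
C\big(\epsilon^{-3}+\Lambda\kappa\epsilon^{-2}+\Lambda\kappa^2\epsilon^{-1}\big).
$$

**Theorem 4.10 (Concave case).** Suppose Assumptions 4.1–4.4 hold with (C). Run Phase I with $\kappa=1/\epsilon$ on the functions $f_i-\frac\epsilon2\|y-y_0\|^2$. Then $\mathbb E\|\nabla\phi(u_\tau)\|^2\le C\epsilon$, where $\phi$ is the envelope of the original problem. The expected number of oracle calls is at most $C\Lambda\epsilon^{-3}$.

Running either method with $\epsilon/C$ gives an $\epsilon$-stationary point at the same order of cost.

**Theorem 4.11 (Lower bound).** There are numerical constants $M,c,\epsilon_0>0$ with the following property. Let $L_0,L_1,L_2,1/\mu_g,\sigma,\Delta,R\ge M$, and let $n\ge1$, $\kappa\ge1$ and $\epsilon\le\epsilon_0$. Consider a randomized adaptive algorithm that returns an $\epsilon$-stationary point on every instance of Assumptions 4.1–4.4, in every dimension. Its worst-case expected number of calls is at least $c(\epsilon^{-3}+\kappa^2\epsilon^{-1})$ in case (SC), and at least $c\epsilon^{-3}$ in case (C).

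Since $2\kappa\epsilon^{-2}\le\epsilon^{-3}+\kappa^2\epsilon^{-1}$, the three theorems give the following.

**Corollary 4.12.** In the setting of Theorem 4.11, the optimal expected sample complexity is as follows.

| Maximization | Blocks | Complexity |
|---|---|---|
| (SC), $\kappa\le1/(\epsilon\log(3/\epsilon))$ | any $n$ | $\Theta(\epsilon^{-3})$ |
| (SC), any $\kappa$ | $n\le\epsilon^{-1/2}$ | $\Theta(\epsilon^{-3}+\kappa^2\epsilon^{-1})$ |
| (C) | $n\le\epsilon^{-1/2}$ | $\Theta(\epsilon^{-3})$ |

The last two rows hold for every $n$ up to the factor $\Lambda$.

## 5 Applications

We note two structures that the strong concavity assumption of [1] excludes. In both, the remaining assumptions of Section 4.1 are still required.

**Block-specific dual variables.** In the multi-task AUC formulation of [9], $f_i$ depends on $y$ only through its own coordinate $y_i$, so it is not strongly concave in the full vector. If it is $\mu_f$-strongly concave in $y_i$, then (SC) holds with $\kappa=\max\{1,n/\mu_f\}$. For fixed $\mu_f$, Theorem 4.9 gives $O(\epsilon^{-3})$ samples for up to $1/(\epsilon\log(3/\epsilon))$ tasks.

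**Worst-group objectives.** Let $f_i=\sum_ky_k\ell_{ik}(x,z)$ and let $Y$ be the simplex. Then $\Phi$ is the largest group-average loss. The objective is linear in $y$, and Theorem 4.10 applies with $D=\sqrt2$.

## 6 Conclusion

For fixed regularity constants, multi-block minimax bilevel optimization has the same first-order sample complexity as bilevel optimization with one block and no maximization. The dependence on strong concavity is additive, and we determine it up to $\Lambda$.

We do not know whether $\Lambda$ is necessary when $n$ and $\kappa$ are both large. We have not optimized the dependence on $\mu_g$, and CoSEG, unlike FOSL, has inner loops. The full-participation bound of MemCS concerns exact gradients and is not improved here.

## A Proofs of Preliminary Lemmas

### A.1 Basic Properties

The first lemma is standard [2]. We include its proof for completeness.

**Lemma A.1.** Each $z_i^*$ is $(L_1/\mu_g)$-Lipschitz, and each $F_i$ is $C$-smooth on $W$. Fix $(x,y)\in W$ and suppress it from the notation. For $0<\alpha\le1/\lambda_0$, we have $\|\bar z_\alpha-z_i^*\|\le\alpha L_0/\mu_g$ and

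$$
\Big\|\frac{\nabla_x(g_i+\alpha f_i)(\bar z_\alpha)-\nabla_xg_i(z_i^*)}\alpha-\nabla_xF_i\Big\|\le C\alpha .
$$

*Proof.* Implicit differentiation gives $\|\nabla z_i^*\|\le L_1/\mu_g$ and

$$
\nabla_xF_i=\nabla_xf_i-\nabla^2_{xz}g_i[\nabla^2_{zz}g_i]^{-1}\nabla_zf_i,\qquad \nabla_yF_i=\nabla_yf_i,
$$

with all terms evaluated at $z_i^*$. The gradients of $f_i$ are Lipschitz, and each factor of the product is bounded and Lipschitz. Hence $F_i$ is $C$-smooth.

Let $d=\bar z_\alpha-z_i^*$. Since $\nabla_zg_i(\bar z_\alpha)=-\alpha\nabla_zf_i(\bar z_\alpha)$, strong convexity gives $\|d\|\le\alpha L_0/\mu_g$. Expanding at $z_i^*$ gives

$$
\nabla^2_{zz}g_i\,d=-\alpha\nabla_zf_i+O(\alpha^2),
$$
$$
\nabla_x(g_i+\alpha f_i)(\bar z_\alpha)-\nabla_xg_i=\nabla^2_{xz}g_i\,d+\alpha\nabla_xf_i+O(\alpha^2).
$$

Solve the first identity for $d$ and substitute it into the second. ∎

**Lemma A.2.** Let $A\ge0$ and $s_k\ge0$, with $s_{k+1}\le(1-3/k)s_k+A/k^2$ for $k\ge k_0\ge3$. Then $s_k\le A/k+k_0^2s_{k_0}/k^2$.

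*Proof.* Use induction with $(k-2)/k^2\le1/(k+1)$ and $(k-3)/k^3\le1/(k+1)^2$. ∎

Let $A_{\rho,u}=(\nabla_xH_{\rho,u},-\nabla_yH_{\rho,u})$. The norm dual to $\|\cdot\|_\rho$ is given by $\|(p,q)\|_{\rho*}^2=\|p\|^2/\rho+\kappa\|q\|^2$. Strong convexity–concavity and $\mu\le1\le L\le\rho$ give, for $A=A_{\rho,u}$ and $v,w\in W$,

$$
\begin{gathered}
\langle A(v)-A(w),v-w\rangle\ge\|v-w\|_\rho^2,\qquad \langle A(\hat w_{\rho,u}),v-\hat w_{\rho,u}\rangle\ge0,\\
\|A(v)-A(w)\|_{\rho*}\le(L\kappa+2)\|v-w\|_\rho .
\end{gathered} \tag{6}
$$

**Lemma A.3.** Let $A=A_{\rho,u}$ and $A'=A_{\rho',u'}$, with saddle points $\hat w$ and $\hat w'$. Then $\|\hat w-\hat w'\|_{\rho'}\le\|A'(\hat w)-A(\hat w)\|_{\rho'*}$.

*Proof.* By (6),

$$
\|\hat w-\hat w'\|_{\rho'}^2\le\langle A'(\hat w),\hat w-\hat w'\rangle\le\langle A'(\hat w)-A(\hat w),\hat w-\hat w'\rangle .
$$

Now apply Cauchy–Schwarz. ∎

### A.2 Bounds of Sub-loop Errors: Proof of Proposition 4.6

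The function $g_i+\alpha f_i$ is $(\mu_g/2)$-strongly convex and $2L_1$-smooth in $z$. Its gradient estimate has variance at most $4\sigma^2$. Write $\zeta=z-\bar z_\alpha$. An SGD step of size $\gamma\le\mu_g/(8L_1^2)$ satisfies

$$
\mathbb E\|\zeta^+\|^2\le(1-\mu_g\gamma+4L_1^2\gamma^2)\mathbb E\|\zeta\|^2+4\sigma^2\gamma^2\le(1-\mu_g\gamma/2)\mathbb E\|\zeta\|^2+4\sigma^2\gamma^2 . \tag{7}
$$

All step sizes in Algorithm 1 meet this condition.

*Second moment.* Let $\zeta_{k_0}$ be the error after line 1, and let $\zeta_k$, $k\le k_0+N$, be the later errors. Put $M_k=\mathbb E\|\zeta_k\|^2$.

Lemma A.1 gives $\|z_0-\bar z_\alpha\|\le Cr_i(1+\|x-x_0\|)$. Also $(1-3/k_0)^{B(x)}\le(1+\|x-x_0\|)^{-3}$. Thus (7) yields $M_{k_0}\le Cr_i^2$. In the bounded case this holds with no initial steps.

By (7), $M_{k+1}\le(1-3/k)M_k+C/k^2$. Lemma A.2 therefore gives

$$
M_k\le C(1/k+r_i^2/k^2),\qquad\text{and so}\qquad \min\{M_k,\sqrt{M_k}\}\le Cr_i/k . \tag{8}
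$$

For the second bound, use $M_k$ when $r_i^2\le k$ and $\sqrt{M_k}$ otherwise.

*Linearization.* Let $\psi$ be $\nabla_x(g_i+\alpha f_i)$, $\nabla_z(g_i+\alpha f_i)$ or $\nabla_yf_i$, viewed as a function of $z$. Let $D_\psi$ be, respectively, $\nabla^2_{xz}g_i$, $\nabla^2_{zz}g_i$ or $\nabla^2_{yz}f_i$ at $\bar z_\alpha$. Assumption 4.2 gives

$$
\|\psi(\bar z_\alpha+\zeta)-\psi(\bar z_\alpha)-D_\psi\zeta\|\le C\min\{\|\zeta\|^2,\|\zeta\|\}+L_1\alpha\|\zeta\| .
$$

For $k\le k_0+N$ we have $\alpha\le N^{-1/2}\le Ck^{-1/2}$ and $\sqrt{M_k}\le Cr_ik^{-1/2}$. Together with (8), this gives

$$
\mathbb E\|\psi(\bar z_\alpha+\zeta_k)-\psi(\bar z_\alpha)-D_\psi\zeta_k\|\le Cr_i/k . \tag{9}
$$

*Bias.* Take expectations in the SGD update. Apply (9) to $\psi=\nabla_z(g_i+\alpha f_i)$, which vanishes at $\bar z_\alpha$. Since $\|I-\gamma_k\nabla^2_{zz}g_i\|\le1-3/k$, we obtain

$$
\|\mathbb E\zeta_{k+1}\|\le(1-3/k)\|\mathbb E\zeta_k\|+Cr_i/k^2 .
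$$

Lemma A.2 gives $\|\mathbb E\zeta_k\|\le Cr_i/k$. The bias bound now follows from (9) for the output map at $k=k_0+N$. Finally, the mean squared error of the output is at most $4\sigma^2/N+4L_1^2M_{k_0+N}\le Cr_i^2/N$. ∎

## B Proofs of Theorems 4.9 and 4.10

### B.1 Bounds of Estimators

*Proof of Proposition 4.7.* We repeatedly use $\frac1n\sum_ir_i^2\le(1+R)^2$.

Condition on $i$ in (3). By Proposition 4.6 and Lemma A.1, $G_x$ estimates $\nabla_xF_i$ with bias at most $Cr_i/\lambda$ and mean squared error at most $Cr_i^2$. Averaging over $i$ gives both bounds for $G_x$.

Put $q_i(N)=\mathbb EQ_i(N)$. By Proposition 4.6, the average of $N$ copies of $Q_i(N)$ has variance at most $Cr_i^2/N^2$. Its squared bias relative to $\nabla_yF_i$ obeys the same bound. Both statements also hold for $Q_i(N^2)$. Hence

$$
\mathbb EU_i(N)=q_i(N^2)-q_i(N),\qquad \mathbb E\|U_i(N)\|^2\le Cr_i^2/N^2 . \tag{10}
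$$

Given $i$, the mean of (4) telescopes to $q_i(N_J)$, which is within $Cr_i/\nu$ of $\nabla_yF_i$. Its summands are conditionally independent, so its conditional variance is at most

$$
Cr_i^2\Big(1+\sum_{j=1}^J\frac1{\pi_jN_j}\Big)\le Cr_i^2\Big(1+\sum_{j=1}^J\Big(\frac1J+\frac1{N_j}\Big)\Big)\le Cr_i^2 .
$$

One copy of (4) therefore has bias at most $C/\nu$ and variance at most $C(1+\mathcal H_y)$. Averaging $m$ copies proves the claim.

The mean of (5) is $\frac1n\sum_iq_i(S^2)$, so its bias is at most $C/S^2\le C/\nu$. Its first term has variance at most $(n^2\lceil S/n\rceil)^{-1}\sum_iCr_i^2/S\le C/S^2$. By (10), so does its second term. Since $S^2\ge m$, the claim follows. ∎

**Lemma B.1 (Cost of a step).** Suppose $\nu\le C\kappa/\epsilon$, and suppose both random points at which a step builds its estimators satisfy $\mathbb E\|x-x_0\|\le C/\epsilon$. Then the expected cost of the step is at most

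$$
C\eta\,(\delta^{-2}+\Lambda\nu^2+\kappa\nu).
$$

*Proof.* By Jensen's inequality, $\mathbb EB(x)\le C\log(3/\epsilon)$ at both points. So (3) costs at most $C/\delta$ in expectation.

In (4), the term $U_i(N_{j-1})$ costs $(N_{j-1}+1)B(x)+4N_j\le5N_j$. Given $x$, one copy therefore has expected cost at most $3N_0+5J^2$. Since $N_j\ge2^{2^j}$, we have $J\le C\log\log(16\nu)$. Thus $G_y$ costs at most $Cm\Lambda$ in expectation.

Estimator (5) costs at most $CS(S+B(x))$. Since $\mathbb EB(x)\le CS$, its expected cost is at most $C(m+\nu+1/\delta)$.

It remains to bound $m$, $1/\delta$ and $\nu$. From (2), $\eta\nu^2=c_0\kappa\rho/(1+\kappa\delta)\ge c_0/2$, so $m\le C\eta\nu^2$. Using $1=\eta(\kappa+1/\delta)/c_0$ and $\nu^2\ge\kappa/\delta$, we also get

$$
1/\delta\le C\eta(\nu^2+\delta^{-2}),\qquad \nu\le C\eta(\kappa\nu+\nu^2+\delta^{-2}).\qquad∎
$$

### B.2 Descent in Approximation Errors: Proof of Proposition 4.8

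Write $H=H_{\rho,u}$ and $A=A_{\rho,u}$. In this proof the constants $C$ do not depend on $c_0$. For $v=(x,y)\in W$, define

$$
\Gamma(v)=\langle A(v),v-\hat w\rangle,\qquad \mathcal V(v)=\frac1n\sum_i\|\nabla F_i(v)-\nabla F_i(\hat w)\|_{\rho*}^2 .
$$

*Heterogeneity away from the saddle point.* By (6), $\Gamma(v)\ge\|v-\hat w\|_\rho^2$. Convexity–concavity also gives

$$
\Gamma(v)\ge H(x,\hat y)-H(\hat x,y)\ge F(\hat x,\hat y)-F(\hat x,y)\ge\frac1{2Ln}\sum_i\|\nabla_yF_i(\hat x,y)-\nabla_yF_i(\hat w)\|^2 .
$$

The last step uses co-coercivity of the smooth concave functions $F_i(\hat x,\cdot)$, together with $\langle\nabla_yF(\hat w),y-\hat y\rangle\le0$. Therefore

$$
\mathcal V(v)\le\frac{L^2}\rho\|v-\hat w\|^2+\kappa\big(2L^2\|x-\hat x\|^2+4L\Gamma(v)\big)\le7L\kappa\,\Gamma(v). \tag{11}
$$

Smoothness also gives

$$
\mathcal V(w)\le2\mathcal V(w')+2L^2\kappa^2\|w-w'\|_\rho^2 . \tag{12}
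$$

*Noise.* Let $\xi$ be the error in the estimate of $A(v)$. Assumption 4.4 applies at $\hat w$, so

$$
\frac{\mathcal H_x(v)}\rho+\frac{\kappa\mathcal H_y(v)}m\le2\sigma^2\Big(\frac1\rho+\frac\kappa m\Big)+2\mathcal V(v).
$$

By (2), $\eta\le\delta$, $\kappa/\nu^2=\delta/\rho$ and $\kappa/m\le\delta/(\eta\rho)$. Proposition 4.7 now yields

$$
\|\mathbb E\xi\|_{\rho*}^2\le\frac{C\delta}\rho,\qquad \mathbb E\|\xi\|_{\rho*}^2\le\frac{C\delta}{\eta\rho}+C\mathcal V(v). \tag{13}
$$

*The step.* Let $\widetilde A$ and $\widetilde A'$ be the estimates of $A(w)$ and $A(w')$. Both updates are projections in the norm $\|\cdot\|_\rho$, so

$$
\begin{aligned}
2\eta\langle\widetilde A',w^+-\hat w\rangle&\le\|w-\hat w\|_\rho^2-\|w^+-\hat w\|_\rho^2-\|w^+-w\|_\rho^2,\\
2\eta\langle\widetilde A,w'-w^+\rangle&\le\|w-w^+\|_\rho^2-\|w'-w^+\|_\rho^2-\|w'-w\|_\rho^2 .
\end{aligned}
$$

Add these and apply Young's inequality to $2\eta\langle\widetilde A'-\widetilde A,w'-w^+\rangle$. This gives

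$$
\|w^+-\hat w\|_\rho^2\le\|w-\hat w\|_\rho^2-2\eta\langle\widetilde A',w'-\hat w\rangle+\eta^2\|\widetilde A'-\widetilde A\|_{\rho*}^2-\|w'-w\|_\rho^2 .
$$

Put $e=\|w-\hat w\|_\rho^2$, $e'=\mathbb E\|w'-\hat w\|_\rho^2$, $\bar d=\mathbb E\|w'-w\|_\rho^2$ and $\bar\Gamma=\mathbb E\Gamma(w')\ge e'$. Conditioning on $w'$ and using the bias bound in (13),

$$
-2\eta\,\mathbb E\langle\widetilde A',w'-\hat w\rangle\le-2\eta\bar\Gamma+\eta e'+C\eta\delta/\rho .
$$

By (6) and (11)–(13),

$$
\eta^2\mathbb E\|\widetilde A'-\widetilde A\|_{\rho*}^2\le C\eta^2(\kappa^2\bar d+\kappa\bar\Gamma)+C\eta\delta/\rho .
$$

Since $\eta\kappa\le c_0$, choosing $c_0\le\min\{1/2,1/(4C)\}$ gives

$$
\mathbb E\|w^+-\hat w\|_\rho^2\le e-\tfrac\eta2e'-\tfrac34\bar d+C_1\eta\delta/\rho .
$$

The proposition follows from $e'\ge e/2-\bar d$ and $\eta\le1/2$. ∎

### B.3 Descent in the Lyapunov Function

For the analysis, continue Phase I to time $T$. Put

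$$
\hat w_t=\hat w_{L,u_t},\qquad e_t=\|w_t-\hat w_t\|_L^2,\qquad s_t=L\|u_t-\hat x_t\|^2=\frac{\|\nabla\phi(u_t)\|^2}{4L}.
$$

**Lemma B.2.** We have $\mathbb E(s_\tau+e_\tau)\le C\epsilon$ and $\mathbb E\|\hat x_\tau-x_0\|\le C/\epsilon$. The expected cost of Phase I is at most $C(\epsilon^{-3}+\Lambda\kappa\epsilon^{-2}+\kappa^2\epsilon^{-1})$.

*Proof.* Define

$$
\Psi_t=\phi(u_t)-\inf\Phi+e_t .
$$

Since $\phi(u_t)=\Phi(\hat x_t)+s_t$, we have $\Psi_t\ge s_t+e_t$.

To bound $\Psi_0$, use strong convexity of $H_{L,x_0}(\cdot,\hat y_0)$ and strong concavity of $F(x_0,\cdot)$:

$$
\inf\Phi+\tfrac L2\|x_0-\hat x_0\|^2\le F(x_0,\hat y_0)\le\Phi(x_0)-\tfrac\mu2\|\hat y_0-y^*(x_0)\|^2 .
$$

Hence $e_0\le4\Delta+2R^2$ and $\Psi_0\le5\Delta+2R^2$.

By convexity of the squared norm,

$$
\phi(u_{t+1})\le\Phi(\hat x_t)+L\|\hat x_t-u_{t+1}\|^2\le\phi(u_t)-\beta s_t+\beta e_t . \tag{14}
$$

Lemma A.3 gives $\|\hat w_{t+1}-\hat w_t\|_L^2\le4L\beta^2\|x_t-u_t\|^2\le8\beta^2(s_t+e_t)$. Let $\mathbb E_t$ denote expectation given the past. Proposition 4.8, Young's inequality and $\eta=144\beta$ give

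$$
\begin{aligned}
\mathbb E_te_{t+1}&\le(1+\tfrac\eta8)\big[(1-\tfrac\eta4)e_t+C_1\eta\epsilon\big]+(1+\tfrac8\eta)\,8\beta^2(s_t+e_t)\\
&\le(1-18\beta)e_t+\tfrac\beta2(s_t+e_t)+C\beta\epsilon .
\end{aligned}
$$

Adding (14) yields

$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-\tfrac\beta2(s_t+e_t)+C\beta\epsilon .
$$

Since $1\le\beta\epsilon T\le2$, summation gives $\mathbb E(s_\tau+e_\tau)\le C\epsilon$, and $\mathbb E\Psi_t\le C$ for all $t\le T$.

It follows that $\mathbb E\|x_t-u_t\|\le C$ and $\mathbb E\|u_t-x_0\|\le C\beta T\le C/\epsilon$. So $x_t$ and $\hat x_t$ are within expected distance $C/\epsilon$ of $x_0$. By Proposition 4.8, so are the extrapolated points.

Lemma B.1 now applies with $\nu^2=L\kappa/\epsilon$. The cost bound follows from $T\eta\le C/\epsilon$ and $\kappa\nu\le\kappa^2+\nu^2$. ∎

### B.4 Proof of Theorem 4.9

In this proof, hats indexed by $j$ refer to Phase II. Put

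$$
\hat w_j=\hat w_{\rho_j,u^{(j)}},\qquad A_j=A_{\rho_j,u^{(j)}},\qquad E_j=\|w^{(j+1)}-\hat w_j\|_{\rho_j}^2 .
$$

*Errors of the stages.* The update of the center gives $A_{j+1}(w)=A_j(w)+\big(2\rho_j(x-x^{(j+1)}),0\big)$. By Lemma A.3 and the triangle inequality,

$$
\|\hat w_{j+1}-\hat w_j\|_{\rho_{j+1}}^2\le2E_j,\qquad \|w^{(j+1)}-\hat w_{j+1}\|_{\rho_{j+1}}^2\le8E_j . \tag{15}
$$

Iterating Proposition 4.8 through stage $j$ gives

$$
\mathbb EE_j\le\exp\big(-4(K-j+1)\big)\,\mathbb E\|w^{(j)}-\hat w_j\|_{\rho_j}^2+4C_1\delta_j/\rho_j .
$$

We claim that, for a constant $C_2\ge8C_1$,

$$
\mathbb EE_j\le C_2\delta_j/\rho_j\qquad(0\le j\le K). \tag{16}
$$

For $j=0$, use Lemma B.2 and $\exp(-4(K+1))\epsilon\le\delta_0$. For $j\ge1$, induction and (15) bound the expected initial error by $16C_2\delta_j/\rho_j$. Since $16\exp(-4)<1/2$, (16) follows.

*The gradient.* By Danskin's theorem, $\nabla\Phi(x)=\nabla_xF(x,y^*(x))$. Strong concavity makes $y^*$ $(L\kappa)$-Lipschitz, so $\Phi$ is $2L^2\kappa$-smooth.

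Let $p_j=\nabla\Phi(\hat x_j)=2\rho_j(u^{(j)}-\hat x_j)$. Lemma B.2 gives $\mathbb E\|p_0\|^2\le C\epsilon$. Moreover,

$$
p_{j+1}-p_j=2\rho_j(x^{(j+1)}-\hat x_j)+4\rho_j(\hat x_j-\hat x_{j+1}),
$$

so $\|p_{j+1}-p_j\|\le6\sqrt{\rho_jE_j}$ by (15). Since $\rho_K\ge L\kappa$,

$$
\|\nabla\Phi(\bar x)-p_K\|\le2L^2\kappa\sqrt{E_K/\rho_K}\le2L\sqrt{\rho_KE_K}.
$$

Minkowski's inequality and (16) give

$$
\big(\mathbb E\|\nabla\Phi(\bar x)\|^2\big)^{1/2}\le C\sqrt\epsilon+C\sum_{j=0}^K\sqrt{\delta_j}\le C\sqrt\epsilon .
$$

*The cost.* By (15) and (16), $\sum_{j<K}\mathbb E\|\hat x_{j+1}-\hat x_j\|\le C$. By Proposition 4.8, every iterate and extrapolated point of stage $j$ has its $x$-part within expected distance $C$ of $\hat x_j$. Together with Lemma B.2, this verifies the distance condition of Lemma B.1.

Write $k=K-j$. Since $2^K\le2\kappa$,

$$
\delta_j^{-2}\le2\kappa\epsilon^{-2}2^{-k/2},\qquad \nu_j^2\le2L\kappa^2\epsilon^{-1}2^{-3k/4}.
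$$

In particular $\nu_j\le C\kappa/\epsilon$. By Lemma B.1, the expected cost of Phase II is at most

$$
C\sum_{k\ge0}(k+1)\Big(\kappa\epsilon^{-2}2^{-k/2}+\Lambda\kappa^2\epsilon^{-1}2^{-3k/4}+\kappa^2\epsilon^{-1/2}2^{-3k/8}\Big)\le C\big(\kappa\epsilon^{-2}+\Lambda\kappa^2\epsilon^{-1}\big).
$$

Adding the cost of Phase I completes the proof. ∎

### B.5 Proof of Theorem 4.10

Mark the regularized problem with tildes. Then $0\le\Phi-\widetilde\Phi\le\epsilon D^2/2$.

The regularized problem satisfies (SC) with $\mu=\epsilon$, and its $\widetilde F_i$ are $L$-smooth. The differences $\nabla F_i-\nabla F$ are unchanged, and $\mathcal H_x+\mathcal H_y\le2\sigma^2+2L^2D^2$ on all of $W$. The other assumptions hold with $L_1+1$, $\Delta+D^2/2$ and $\max\{R,D\}$ in place of $L_1$, $\Delta$ and $R$. We run Phase I with these constants.

Lemma B.2 with $\kappa=1/\epsilon$ gives $\mathbb E\|\nabla\widetilde\phi(u_\tau)\|^2\le C\epsilon$ at expected cost at most $C\Lambda\epsilon^{-3}$.

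Fix $u$, and let $\hat x$ and $\tilde x$ be the minimizers defining $\phi(u)$ and $\widetilde\phi(u)$. Both objectives are $L$-strongly convex. Adding their quadratic growth inequalities gives

$$
L\|\hat x-\tilde x\|^2\le(\Phi-\widetilde\Phi)(\tilde x)-(\Phi-\widetilde\Phi)(\hat x)\le\epsilon D^2/2 .
$$

Hence $\|\nabla\phi(u)-\nabla\widetilde\phi(u)\|^2\le2LD^2\epsilon$ for every $u$, which proves the theorem. ∎

## C Proof of Theorem 4.11

All instances below have $n$ identical blocks and start at the origin. They have no heterogeneity, and the choice of block gives no information.

### C.1 The Term $\epsilon^{-3}$

We use [7, Theorem A.1], with its parameters set to $L=\Delta=\sigma_g=\vartheta=1$ and lower-level condition number $2$.

> Consider single-block bilevel problems without $y$ in which $f,g$ are $1$-smooth, $\|\nabla_zf\|\le1$, $g(x,\cdot)$ is $\frac12$-strongly convex, and $\nabla^2_{xz}g,\nabla^2_{zz}g$ are $\frac12$-Lipschitz. Suppose $\Phi(0)-\inf\Phi\le1$, $z^*(0)=0$, and the oracle variance is at most $1$. For all sufficiently small $\varepsilon$, a randomized adaptive algorithm that guarantees $\mathbb E\|\nabla\Phi(\bar x)\|\le\varepsilon$ in every dimension has worst-case expected cost $\Omega(\varepsilon^{-6})$.

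For case (SC), add $-\frac\mu2y^2$ to $f$ and take $Y=\mathbb R$. This leaves $\Phi$ unchanged, and $\varepsilon=\sqrt\epsilon$ gives the bound $\Omega(\epsilon^{-3})$.

For case (C), let $f$ be independent of $y$. Then $\Phi$ is $L$-smooth, so

$$
\|\nabla\Phi(u)\|\le\|\nabla\Phi(\hat x)\|+L\|u-\hat x\|=\tfrac32\|\nabla\phi(u)\| .
$$

Taking $\varepsilon=\frac32\sqrt\epsilon$ gives the same order.

### C.2 The Term $\kappa^2\epsilon^{-1}$

Fix two smooth functions on $\mathbb R$.

- The function $a$ is odd and nondecreasing, equals $t$ on $[-1,1]$, and is constant on $[2,\infty)$.
- The function $b$ is even and convex, vanishes on $[-\frac12,\frac12]$, and has $b''=\|a\|_\infty\|a''\|_\infty$ outside $[-1,1]$.

With $Y=\mathbb R$, set

$$
f_0(x,y)=a(x)a(y)+\sqrt{1+x^2}-b(y)-\tfrac\mu2y^2,\qquad g(x,z)=\tfrac12z^2 .
$$

The function $f_0$ is $\mu$-strongly concave in $y$ and $\ell$-smooth for a numerical constant $\ell$. Its value function $\Phi_0$ is even, and

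$$
\Phi_0'(x)=a'(x)\,a(y^*(x))+\frac x{\sqrt{1+x^2}} .
$$

For $0\le x\le1$, the derivative $\partial_yf_0$ is nonnegative at $y=\min\{\kappa x,\frac12\}$, so $y^*(x)$ is at least this value. For $x>1$ we have $y^*(x)\ge0$, so $\Phi_0'(x)\ge1/\sqrt2$. Consequently

$$
|\Phi_0'(x)|\ge\min\{\kappa|x|,\tfrac12\}\qquad\text{for all }x, \tag{17}
$$

and $\Phi_0$ is minimized at $0$.

Let $\epsilon\le1/64$ and $\theta=4\mu\sqrt\epsilon\le\mu/2$. Consider the two instances $f_\pm(x,y)=f_0(x\mp\theta,y)$, with $\mathcal N(0,I_2)$ noise added to their gradients. For $f_0$ and $|x|\le\mu/2$ we have $y^*(x)=\kappa x$. So both instances have $|y^*(0)|\le\frac12$ and initial gap at most $(\kappa+1)\theta^2/2\le1$. They satisfy all assumptions once $M$ is a large enough numerical constant.

Suppose an algorithm returns an $\epsilon$-stationary point on both instances, with expected cost at most $N$. By (17) and Markov's inequality,

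$$
\mathbb P_+(\bar x\le0)\le\tfrac1{16},\qquad \mathbb P_-(\bar x\ge0)\le\tfrac1{16}.
$$

The two laws of the transcript therefore have total variation distance at least $7/8$. By Pinsker's inequality, their relative entropy exceeds $1$.

At any query, the two mean gradients differ by at most $2\ell\theta$. Each call thus contributes at most $2\ell^2\theta^2$ to the relative entropy. The chain rule for the stopped transcript bounds the total by $2\ell^2\theta^2N$. Hence

$$
N\ge\frac{\kappa^2}{32\ell^2\epsilon}.
$$

The worst-case cost is at least the larger of the bounds in C.1 and C.2, and so at least half their sum. ∎
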